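\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Eov}[1]{\mathcal E_{#1}^{\mathrm{ov}}}
\newcommand{\eopt}{\varepsilon_{\mathrm{opt}}}
\newcommand{\dtr}{\delta_{\mathrm{tr}}}
\newcommand{\dev}{\delta_{\mathrm{ev}}}
\newcommand{\fstar}{f^\star_{\mathcal F}}

\title{One Loss Difference: A Short Proof of the Replay Value-Error Bound for Mixture-Weighted Reward Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

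\begin{abstract}
When action propensities are not logged, ranking policies can be evaluated by replaying them against a reward model trained with estimated importance weights. \citet{malmir2026} bound the error of this procedure by overlap, cold-start, and replay terms, and give two estimates of the overlap term. We give a shorter proof of their theorem under the same assumptions. One change of measure serves both estimates, and the analysis of training concerns one bounded function, the loss difference between the learned model and the best model in its class. The argument also proves more: it halves the weight-error term, replaces the factor $1/\tau$ by $1/\tau-1$, and bounds the overlap errors of all candidates jointly. A one-point example shows that both new constants are optimal and that neither estimate dominates the other.
\end{abstract}

\section{Introduction}

Offline evaluation decides which ranking policies receive the limited traffic available for online tests. In multi-stage ad systems, the probability with which an ad was shown is usually unknown, so practitioners fit a reward model to the logs and average its predictions over the impressions that a candidate policy would produce. This is the Direct Method (DM). Its accuracy depends on how well a model fitted on one distribution predicts on another.

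\citet{malmir2026} train one reward model for all candidates, weighting the logs toward a mixture of the candidate distributions. Their main result, Theorem~3.3, bounds the value error of every candidate. Most of its proof concerns the error on impressions that the logs cover well. For one estimate of this error, the proof changes measure from the candidate to the logging distribution. For the other, it passes from the candidate to the mixture and then to the weighted logs, expands the excess risk into five differences, and twice applies a perturbation bound that is uniform over the model class.

We show that this part of the argument can be shortened, and that the shorter route loses less. Our contributions are:

\medskip
\noindent(1)~\textbf{A shorter proof.} We write the overlap error once as an expectation over the logs and derive both estimates from that formula. We subtract the losses of the two relevant models before replacing the true weights by the estimated ones. This removes the passage through the mixture distribution, the five-term expansion, and the uniform perturbation bound. The only results we quote are the inequalities of Cauchy--Schwarz and Hoeffding, both of which the original proof also uses.

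\noindent(2)~\textbf{A stronger conclusion.} The weights are replaced only once, so their error is paid only once. The second estimate also holds for a sum over all candidates, where the original bounds each summand separately.

\noindent(3)~\textbf{An exact example.} A problem with one impression attains equality in both estimates. It also proves that neither dominates the other, a clause that the original theorem states without proof.

\section{Literature Review}

The bias of DM is the mean error of the reward model under the target policy \citep{dudik2011}. When the logging policy never takes some actions, their rewards must be extrapolated; \citet{sachdeva2020} study this deficient-support problem, and \citet{tanaka2026} treat ranking under deterministic logging. The estimator, the overlap and cold-start decomposition, and the theorem considered here are due to \citet{malmir2026}. Their Appendix~B is the only earlier proof of the theorem that we know. We keep its replay step and its use of Cauchy--Schwarz and calibration to pass from absolute error to excess risk.

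Importance-weighted training under covariate shift goes back at least to \citet{shimodaira2000}. When the weights are estimated, a common analysis bounds the change in the risk of each model and then pays twice the worst case. This is the pattern in \citet{vogel2020} and \citet{malmir2026}.

Working with loss differences is also an established idea. \citet{cortes2008}, in the proof of their Lemma~1, multiply a difference of weights by a difference of losses to establish the stability of regularized learners. Our argument applies that device to population risks. \citet{hanneke2019} compare domains through excess risks, and \citet[Theorem~8]{vanderlaan2026} transfers regret from estimated to true weights. Our contribution is to use this viewpoint to shorten and sharpen the replay bound.

\section{Approach}

\subsection{Problem Setup}

An \emph{impression} is a context--action pair $z=(x,a)$. Its reward $Y$ has mean $r^\star(z)$, whichever policy produced it. The logging policy $\pi_0$ and the candidates $\pi_1,\dots,\pi_N$ induce impression distributions $P_0,\dots,P_N$, with densities $p_0,\dots,p_N$ relative to a common measure. Given a reward model $\widehat r$ and replayed impressions $Z_{j,1},\dots,Z_{j,m}$, the value of candidate $j$ and its DM estimate are
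\[
V_j\triangleq\E_{P_j}[r^\star],
\qquad
\widehat V_j^{\mathrm{DM}}\triangleq\frac1m\sum_{s=1}^m\widehat r(Z_{j,s}).
\]
In \citet{malmir2026}, policies are deterministic, $P_j$ is the law of $(X,\pi_j(X))$ for a random context $X$, and $Z_{j,s}=(X_s,\pi_j(X_s))$ for held-out i.i.d.\ contexts $X_s$. Our proof allows arbitrary $P_0,\dots,P_N$, so it covers randomized policies as well. We write $\E_0$ for expectation over a fresh logged pair $(Z,Y)$, with all fitted functions held fixed.

\subsection{Mixture Weights and Overlap}

Fix $\beta_1,\dots,\beta_N>0$ summing to one. Where $p_0>0$, put
\[
\Omega_j\triangleq\frac{p_j}{p_0},
\qquad
w\triangleq\sum_{j=1}^N\beta_j\Omega_j.
\]
A domain classifier, trained on its own fold, supplies an estimate $\widehat w\ge0$ of $w$, which is clipped to $\widetilde w\triangleq\min\{\widehat w,W\}$. For a loss $\ell$, a weight $v\in\{w,\widetilde w\}$, and a logged training fold $(Z_i,Y_i)_{i\le n_{\mathrm{tr}}}$, let
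\[
R_v(f)\triangleq\E_0\big[v(Z)\,\ell(f(Z),Y)\big],
\qquad
\widehat R_{\widetilde w}(f)\triangleq\frac1{n_{\mathrm{tr}}}\sum_{i=1}^{n_{\mathrm{tr}}}\widetilde w(Z_i)\,\ell(f(Z_i),Y_i).
\]
The model class is $\mathcal F$, and $\fstar$ denotes a minimizer of $R_w$ over $\mathcal F$.

\begin{definition}[Overlap region and cold-start mass]
Let $q^\star(0\mid z)\triangleq p_0(z)/\sum_{k=0}^Np_k(z)$. For $\tau\in(0,1)$, set
\[
\mathcal O_j(\tau)\triangleq\{z:p_j(z)>0,\ q^\star(0\mid z)\ge\tau\},
\qquad
\mu_j(\tau)\triangleq1-P_j(\mathcal O_j(\tau)).
\]
The overlap errors under the candidate and under the logs are
\[
\Eov{j}(\tau)\triangleq\E_{P_j}\big[|\widehat r-r^\star|\,\mathbf 1_{\mathcal O_j(\tau)}\big],
\qquad
\epsilon_{0,j}(\widehat r;\tau)\triangleq\E_0\big[|\widehat r-r^\star|\,\mathbf 1_{\mathcal O_j(\tau)}\big].
\]
\end{definition}

\subsection{Value Estimation Error Decomposition}

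The hypotheses are those of \citet[Assumption~3.2]{malmir2026}, with the last one phrased in terms of impressions.

\begin{assumption}
\label{ass:main}
\leavevmode
\begin{itemize}
\setlength{\itemsep}{0pt}
\item[(A1)] The functions $r^\star$ and $\widehat r$ take values in $[0,R_{\max}]$, and $\ell$ takes values in $[0,L_{\max}]$.
\item[(A2)] For $f\in\mathcal F$,
$|f(z)-r^\star(z)|^2\le c_\ell\,\E[\ell(f(z),Y)-\ell(r^\star(z),Y)\mid Z=z]$.
\item[(A3)] The model $\widehat r$ lies in $\mathcal F$, and
$\widehat R_{\widetilde w}(\widehat r)\le\inf_{f\in\mathcal F}\widehat R_{\widetilde w}(f)+\eopt$.
\item[(A4)] For each $j$, the impressions $Z_{j,1},\dots,Z_{j,m}$ are i.i.d.\ with law $P_j$ and independent of everything used to fit $\widetilde w$ and $\widehat r$.
\end{itemize}
\end{assumption}

Fix $\dtr,\dev\in(0,1)$. As in the original statement, $\Gamma=\Gamma_{n_{\mathrm{tr}}}(\dtr)$ is any bound for which the \emph{training event}
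\begin{equation}
\sup_{f\in\mathcal F}\big|R_{\widetilde w}(f)-\widehat R_{\widetilde w}(f)\big|\le\Gamma
\label{eq:training}
\end{equation}
has probability at least $1-\dtr$. The approximation error, weight error, and replay term are
\[
A_{\mathcal F}\triangleq R_w(\fstar)-R_w(r^\star),
\qquad
\varepsilon_w\triangleq\E_0|\widetilde w-w|,
\qquad
t_m\triangleq R_{\max}\sqrt{\frac{\log(2N/\dev)}{2m}}.
\]

\begin{theorem}[Replay-DM value error]
\label{thm:main}
Let Assumption~\ref{ass:main} hold, and put
\[
B\triangleq A_{\mathcal F}+\eopt+2\Gamma+L_{\max}\varepsilon_w.
\]
With probability at least $1-\dtr-\dev$, for all candidates $j$ and all $\tau\in(0,1)$,
\begin{equation}
\big|\widehat V_j^{\mathrm{DM}}-V_j\big|\le\Eov{j}(\tau)+R_{\max}\mu_j(\tau)+t_m,
\label{eq:value}
\end{equation}
and
\begin{equation}
\Eov{j}(\tau)\le\Big(\frac1\tau-1\Big)\epsilon_{0,j}(\widehat r;\tau)\quad\text{\rm(i)},
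\qquad\quad
\sum_{k=1}^N\beta_k\,\Eov{k}(\tau)^2\le c_\ell B\quad\text{\rm(ii)}.
\label{eq:overlap}
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the complete proof. To recover Theorem~3.3 of \citet{malmir2026}, note that \eqref{eq:value} is their value bound. Enlarging the constants in \eqref{eq:overlap} and keeping one summand of (ii) gives their two overlap bounds,
\begin{equation}
\Eov{j}(\tau)\le\min\left\{\frac{\epsilon_{0,j}(\widehat r;\tau)}{\tau},\
\sqrt{\frac{c_\ell}{\beta_j}\big(A_{\mathcal F}+\eopt+2\Gamma+2L_{\max}\varepsilon_w\big)}\right\}.
\label{eq:original}
\end{equation}
Section~\ref{sec:example} shows that either entry can be the smaller one. Their accompanying estimate $\varepsilon_w\le2\E_0|\widehat w-w|+\E_0(w-W)_+$ holds even without the factor $2$, because clipping is $1$-Lipschitz and moves $w$ by exactly $(w-W)_+$.

\begin{remark}[Why one function suffices]
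An error in the weights matters only through its effect on the comparison between $\widehat r$ and $\fstar$. That comparison is a weighted mean of
\[
G\triangleq\ell(\widehat r(Z),Y)-\ell(\fstar(Z),Y).
\]
Both losses lie in $[0,L_{\max}]$, so $|G|$ has the same bound as a single loss. Changing the weights in the mean of $G$ therefore takes one step and costs $L_{\max}\varepsilon_w$. Changing them in each risk separately takes two steps and costs twice as much.
\end{remark}

\begin{remark}[Deterministic policies]
If $\pi_0$ and $\pi_j$ are deterministic functions of the same context $X$, with measurable graphs, even our one change of measure is trivial. Each density vanishes almost everywhere off the graph of its policy, so $\mathcal O_j(\tau)$ lies in both graphs up to a null set. A subset of both graphs has the same preimage under $x\mapsto(x,\pi_0(x))$ as under $x\mapsto(x,\pi_j(x))$. Hence $P_j$ and $P_0$ coincide on $\mathcal O_j(\tau)$, and $\Eov{j}(\tau)=\epsilon_{0,j}(\widehat r;\tau)$.
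\end{remark}

The joint form of (ii) also improves the guarantee for policy selection, because two candidates cannot each use the whole of $c_\ell B$.

\begin{corollary}[Top-1 selection regret]
\label{cor:regret}
Let $\beta_j=1/N$, let $j^\star$ maximize $V_j$, and let $\hat\jmath$ maximize $\widehat V_j^{\mathrm{DM}}$. On the event of Theorem~\ref{thm:main},
\[
V_{j^\star}-V_{\hat\jmath}\le\sqrt{2Nc_\ell B}+2R_{\max}\max_j\mu_j(\tau)+2t_m.
\]
\end{corollary}

For comparison, the second entry of \eqref{eq:original} and Corollary~3.5 of \citet{malmir2026} give the first term as $2\sqrt{Nc_\ell(B+L_{\max}\varepsilon_w)}$. We prove the corollary in Appendix~\ref{app:regret}.

\section{A Synthetic Example}
\label{sec:example}

\textbf{Setup.}
Take one context, one action, $N=1$, and $Y=0$. Use squared loss on $[0,1]$, so that $R_{\max}=L_{\max}=c_\ell=1$, and let $\mathcal F$ consist of the constants $0$ and $1$. Then $w=1$, $q^\star(0\mid z)=1/2$, and $A_{\mathcal F}=0$. Empirical and population risks agree, so we may take $\Gamma=0$. Let the estimated weight be $\widetilde w=\alpha\in(0,1)$, which gives $\varepsilon_w=1-\alpha$. For $\tau\le1/2$, the only impression belongs to $\mathcal O_1(\tau)$.

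\begin{table}[ht]
\centering
\caption{Upper bounds on $\Eov{1}(\tau)$ at $\tau=1/3$ for the two possible learned models.}
\label{tab:example}
\medskip
\begin{tabular}{ccc cc cc}
\toprule
& & & \multicolumn{2}{c}{Theorem~\ref{thm:main}} & \multicolumn{2}{c}{Original bounds \eqref{eq:original}}\\
\cmidrule(lr){4-5}\cmidrule(lr){6-7}
$\widehat r$ & $\eopt$ & $\Eov{1}=\epsilon_{0,1}$ & (i) & (ii) & (i) & (ii)\\
\midrule
$0$ & $0$ & $0$ & $0$ & $\sqrt{1-\alpha}$ & $0$ & $\sqrt{2-2\alpha}$\\
$1$ & $\alpha$ & $1$ & $2$ & $1$ & $3$ & $\sqrt{2-\alpha}$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Results.}
In Table~\ref{tab:example}, bound (i) is strictly smaller in the first row and bound (ii) is strictly smaller in the second. Neither dominates, with our constants or with the original ones. The second row attains equality in our (ii) for every $\alpha$. Letting $\alpha\to0$ shows that the coefficient of $L_{\max}\varepsilon_w$ cannot be reduced below one, even if the other coefficients in $B$ are increased. At $\tau=1/2$, the model $\widehat r=1$ also attains equality in our (i).

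\section{Conclusions}

Both overlap bounds of \citet{malmir2026} follow from one representation of the overlap error under the logging distribution. Bounding the density ratio in that representation gives the first. Squaring the representation and changing the weights on one loss difference gives the second, jointly over the candidates and with the optimal coefficient on the weight error.

\medskip
\noindent\textbf{Limitations.}
The original proof is already elementary, and our simplification concerns only its overlap bounds. The replay step still uses Hoeffding's inequality. This cannot be replaced by anything weaker: with $N=1$, $\pi_1=\pi_0$, $\mathcal F=\{r^\star\}$, $\tau\le1/2$, and $\dtr\to0$, the bound \eqref{eq:value} is that inequality. As in the original theorem, $A_{\mathcal F}$, $\Gamma$, and $\varepsilon_w$ are inputs, and bounding them for a particular model class or classifier is a separate problem.

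\appendix

\section{Proof of Theorem~\ref{thm:main}: Replay-DM Value Error}
\label{app:main}

We use the inequality of \citet{hoeffding1963} in the following form: the average of $m$ i.i.d.\ variables in $[0,R]$ differs from its expectation by more than $t>0$ with probability at most $2\exp(-2mt^2/R^2)$.

\begin{proof}
Let $e=\widehat r-r^\star$, and drop $\tau$ from the notation.

\medskip
\noindent\textbf{Bound (i).}
On $\mathcal O_j$ we have $p_0>0$ and $1+\Omega_j\le1/q^\star(0\mid z)\le1/\tau$. Let $u_j$ equal $\Omega_j$ on $\mathcal O_j$ and zero elsewhere. Then
\begin{equation}
\Eov{j}=\E_0\big[u_j|e|\big]\le(1/\tau-1)\,\epsilon_{0,j}.
\label{eq:representation}
\end{equation}

\noindent\textbf{Bound (ii).}
Let $G=\ell(\widehat r(Z),Y)-\ell(\fstar(Z),Y)$, so that $|G|\le L_{\max}$ by (A1). The training average of $\widetilde wG$ is at most $\eopt$ by (A3). On the event \eqref{eq:training}, it follows that $\E_0[\widetilde wG]\le\eopt+2\Gamma$.

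Since $\E_0u_j=P_j(\mathcal O_j)\le1$, Cauchy--Schwarz applied to the equality in \eqref{eq:representation} gives $(\Eov{j})^2\le\E_0[u_je^2]$. Using $\sum_j\beta_ju_j\le w$ and then (A2), we obtain on the same event
\begin{align*}
\sum_{j=1}^N\beta_j(\Eov{j})^2
\le\E_0[we^2]
&\le c_\ell\big(R_w(\widehat r)-R_w(r^\star)\big)\\
&=c_\ell\Big(A_{\mathcal F}
+\underbrace{\E_0[\widetilde wG]}_{\le\,\eopt+2\Gamma}
+\underbrace{\E_0[(w-\widetilde w)G]}_{\le\,L_{\max}\varepsilon_w}\Big)
\le c_\ell B.
\end{align*}

\noindent\textbf{Replay.}
Condition on training. By (A1), (A4), and Hoeffding's inequality, each of the $N$ events $|\widehat V_j^{\mathrm{DM}}-\E_{P_j}\widehat r|\le t_m$ fails with probability at most $\dev/N$. These events and \eqref{eq:training} therefore hold together with unconditional probability at least $1-\dtr-\dev$, and none of them involves $\tau$. When they hold, $|e|\le R_{\max}$ gives
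\[
\big|\widehat V_j^{\mathrm{DM}}-V_j\big|\le\E_{P_j}|e|+t_m\le\Eov{j}+R_{\max}\mu_j+t_m.
\qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{cor:regret}: Top-1 Selection Regret}
\label{app:regret}

\begin{proof}
We may assume $\hat\jmath\ne j^\star$. Since $\widehat V_{\hat\jmath}^{\mathrm{DM}}\ge\widehat V_{j^\star}^{\mathrm{DM}}$, applying \eqref{eq:value} to both candidates gives
\[
V_{j^\star}-V_{\hat\jmath}\le\Eov{j^\star}+\Eov{\hat\jmath}+2R_{\max}\max_j\mu_j+2t_m.
\]
The two indices are distinct, so (ii) with $\beta_j=1/N$ yields
$(\Eov{j^\star}+\Eov{\hat\jmath})^2\le2\sum_j(\Eov{j})^2\le2Nc_\ell B$.
\end{proof}

\end{document}
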